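# Finding the $l$ MPEs in belief networks with $O(N\log(Nl))$ expected comparisons, given unlimited symbolic reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The work of finding the most probable explanations (MPEs) in a belief network has two parts. Probability computation multiplies and compares numbers, and symbolic reasoning decides what to multiply and compare. We determine how many comparisons are needed when symbolic reasoning is free and may use randomness. First, for any network with $N$ table entries, we give an algorithm that never errs and lists the $l$ MPEs in order with an expected $O(N\log(Nl))$ comparisons and $O(N^2\log^2(Nl))$ multiplications. For $l=1$, the best general bounds previously known to us are roughly $N^2$ comparisons. Then we show that the number of comparisons is optimal in the worst case, among algorithms that never err, for every $l\le 2^N$. Finally, we apply the method to linear optimization over any subset of $\{0,1\}^N$. Our symbolic reasoning is not efficient, so these results bound numerical operations and not running time.

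## 1 Introduction

An *explanation* of the evidence in a belief network is an instantiation of all unobserved nodes. Its probability is proportional to a product of table entries, one from each table. The $l$ *most probable explanations* are the first $l$ explanations in order of decreasing probability, with ties broken arbitrarily.

Li and D'Ambrosio [13] identify comparison and multiplication as the two operations this problem calls for. They also point to a trade-off: symbolic reasoning, which in their case is the search for a good factoring, can reduce the probability computation. They regard an optimal factoring as the best achievable. We ask how far this trade-off can go when the symbolic reasoning may also see the outcomes of earlier comparisons.

Earlier bounds come from two groups of methods. The first group evaluates a factoring or a tree decomposition and then retrieves further solutions from the stored results [13, 5, 18]. The number of comparisons is exponential in the maximum dimensionality of the factoring, and it grows at least linearly with $l$.

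The second group locates a point among $h$ hyperplanes in $\mathbb R^N$ by linear tests. After taking logarithms, each pair of explanations defines a hyperplane, so these methods apply to any network. Polynomial bounds go back to Meyer auf der Heide [16], Kolinek [12] and Meiser [15]. Kane, Lovett and Moran [11] use $O(N\log N\log h)$ tests, deterministically, when the coefficients lie in $\{-1,0,1\}$. Hopkins, Kane, Lovett and Mahajan [8] use an expected $N^{1+o(1)}\log h$ tests for arbitrary hyperplanes. For binary nodes with few parents, $\log h=\Theta(N)$, and both bounds are roughly $N^2$. Locating the point among all these hyperplanes cannot be much cheaper, since it sorts all explanations, and by Theorem 2 below that can require $\Omega(N^2)$ tests.

We use the following model. The algorithm knows the graph, the domains and the evidence. Its input consists of the $N\ge2$ table entries consistent with the evidence, which are nonnegative real numbers. It may multiply two numbers, or compare two numbers with outcome $<$, $=$ or $>$. The numbers available are the entries, the constants 0 and 1, and earlier products. All other work is *symbolic*. Symbolic work may use random choices and the outcomes of comparisons, but it has no other access to the entries, and it is not charged. An algorithm is *zero-error* if every answer it returns is correct. Expectations are over its random choices only.

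**Theorem 1** *In this model, for every belief network and every $l\ge1$, a zero-error algorithm lists the $l$ MPEs in order with an expected $O(N\log(Nl))$ comparisons and $O(N^2\log^2(Nl))$ multiplications on every input. The constants are absolute.*

**Theorem 2** *In this model, for all sufficiently large $N$ and all $1\le l\le2^N$, there is a network with at most $N$ entries on which every zero-error algorithm for the $l$ MPEs makes an expected $\Omega(N\log(Nl))$ comparisons on some input. Its nodes are binary and have at most two parents.*

Thus, in the worst case, finding the MPE takes the same order of comparisons as sorting the table entries. Since the problem is NP-hard [17], the symbolic work cannot be expected to take polynomial time, and ours does not.

Section 2 presents the algorithm for the MPE. Section 3 extends it to the $l$ MPEs. Section 4 proves the lower bounds, and section 5 treats other optimization problems. Section 6 discusses related work, and section 7 concludes.

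## 2 The algorithm for finding the MPE

Suppose for now that all entries are positive, and let $w\in\mathbb R^N$ list their logarithms. Represent an explanation by the 0/1 vector $v$ that marks the entries it uses. An MPE maximizes $\langle v,w\rangle$. A *query* asks for the sign of $\langle a,w\rangle$ for an integer vector $a$. One comparison of two products answers it.

For section 3 we need a slightly more general problem.

**Theorem 3** *Let $N\ge2$, $B\ge1$, and let $V\subseteq\{0,\dots,B\}^N$ be a known nonempty set. With free symbolic work, a zero-error algorithm finds the set $\mathrm{Opt}(w)$ of all maximizers of $\langle v,w\rangle$ over $V$ with an expected $O(N\log(NB))$ queries, for every $w\in\mathbb R^N$.*

The algorithm shrinks a set of candidates at most $2N$ times. Each time it needs an estimate of $w$ that is accurate on the scale of the differences among the remaining candidates. Measuring every estimate afresh would take more than $N$ queries per step. Instead we construct a set of $(NB)^{O(N)}$ *hypotheses*, one of which is accurate on all these scales at once. We draw estimates from this set and test them by random queries. Failed tests are paid for by the hypotheses they eliminate.

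We assume $|V|\ge2$. Throughout, $\|\cdot\|$ is the maximum norm, $A-A$ is the set of differences of points of $A$, and $\dim A$ is the dimension of its span. Put
$$M=NB,\qquad \Delta=M^N,\qquad D=M^c,\qquad H=D^{15}\Delta^2,\qquad \Gamma=(NH)^N .$$
Here $c$ is a sufficiently large absolute integer constant. In particular, $D\ge100M^3$. Every minor of a matrix with columns in $V-V$ is an integer of absolute value at most $\Delta$.

### 2.1 A small set of hypotheses

The *gap* of $v\in V$ under $w$ is
$$g_w(v)=\max_{v'\in V}\langle v'-v,w\rangle .$$
The first lemma is standard; Frank and Tardos [6] give an efficient version. We use it only in the analysis.

**Lemma 1** *For every $w\in\mathbb R^N$ there is an integer vector $\tilde w$ with $\|\tilde w\|\le\Gamma$ that gives the same answer as $w$ to every query $a$ with $\|a\|\le H$.*

Proof: For each such $a$, require $\langle a,x\rangle\ge1$, $\langle a,x\rangle=0$ or $\langle a,x\rangle\le-1$, according to the sign of $\langle a,w\rangle$. A positive multiple of $w$ satisfies this system. The solution set contains no line, because the unit vectors are among the queries. So it has a vertex. By Cramer's rule, a positive multiple of the vertex is an integer vector of norm at most $N!H^N$. □

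**Lemma 2** *There is a set $U_0\subseteq\mathbb Q^N$, depending only on $V$ and the parameters above, with $\log|U_0|=O(N\log D)$ and the following property. For every integer $w$ with $\|w\|\le\Gamma$, some $u\in U_0$ satisfies*
$$(1-D^{-13})\,g_w(v)\le g_u(v)\le g_w(v)\qquad\text{for all }v\in V. \tag{1}$$
*The constant in the bound does not depend on $c$.*

For example, if $V=\{0,1\}^N$, it is enough to round each coordinate of $w$ to a short floating point number. For general $V$ this fails, because a gap can be a tiny difference of large coordinates. The proof finds coordinates in which there is no cancellation.

Proof: Let $P$ be the convex hull of $V$, and let $r$ be its dimension. We first count the chains of faces of $P$. Some projection onto $r$ coordinates is injective on the affine hull of $P$. It maps $P$ into $[0,B]^r$, where a full-dimensional simplex with integer vertices has volume at least $1/r!$. So a triangulation of $P$ using its own vertices has at most $r!B^r\le\Delta$ simplices of dimension $r$.

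Consider a complete chain $F_0\subset\dots\subset F_r=P$ with $\dim F_i=i$. The triangulation restricts to a triangulation of each face, and an $(i-1)$-simplex in $F_{i-1}$ extends to an $i$-simplex in $F_i$. Hence some $r$-simplex has an ordering of its vertices in which the first $i+1$ vertices span the affine hull of $F_i$, for every $i$. This ordered simplex determines the chain. So there are at most $(N+1)!\Delta$ complete chains, and at most $2^N(N+1)!\Delta$ chains of nonempty proper faces.

For each nonempty proper face $F$, fix a rational vector $n_F$ that is maximized exactly on $F$ and whose largest gap is 1. If $F_1\subset\dots\subset F_k$ and all $\lambda_i\ge0$, the vectors $n_{F_i}$ have a common maximizer. Therefore
$$u=\sum_i\lambda_in_{F_i}\quad\text{has gaps}\quad g_u=\sum_i\lambda_i\,g_{n_{F_i}}. \tag{2}$$

Every gap function has this form with $k\le N$. To see this, let $F$ be the face on which $w$ is maximized. If $F=P$, then $g_w=0$. Otherwise let
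$$\lambda=\min_{v\in V\setminus F}g_w(v)/g_{n_F}(v).$$
The vector $w-\lambda n_F$ has gaps $g_w-\lambda g_{n_F}$, and it is maximized on a strictly larger face. Repeat the step with this vector.

Now let $w$ be an integer vector with $\|w\|\le\Gamma$, and put $\varepsilon=D^{-13}$. Each $\lambda_i$ is at most $\max g_w\le M\Gamma$. Replace $\lambda_i$ by 0 if it is below $\varepsilon/(2N)$, and otherwise round it down to an integer power of $1+\varepsilon/2$. Let $u$ be the vector given by (2) with the rounded coefficients. Then
$$0\le g_u(v)\le g_w(v),\qquad g_w(v)-g_u(v)\le(\varepsilon/2)g_w(v)+\varepsilon/2 .$$
Every nonzero gap of $w$ is at least 1, so (1) follows.

A rounded coefficient has $O(\varepsilon^{-1}\log(M\Gamma/\varepsilon))=O(D^{15})$ possible values. Let $U_0$ consist of the vectors (2) for all chains and all rounded coefficients. □

### 2.2 Testing and using a hypothesis

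Let $A\subseteq V$ be the current set of candidates, and let $r=\dim A$. Fix $b_1,\dots,b_r\in A-A$ spanning a parallelepiped of the largest possible $r$-dimensional volume. If $z=\sum_i\alpha_ib_i$, then replacing $b_i$ by $z$ multiplies the volume by $|\alpha_i|$. Hence
$$\text{every }z\in A-A\text{ equals }\textstyle\sum_i\alpha_ib_i\text{ with all }|\alpha_i|\le1. \tag{3}$$

For any vector $u$, let $y(u)=(\langle b_1,u\rangle,\dots,\langle b_r,u\rangle)$. The *profile* of $u$ is $p(u)=y(u)/\|y(u)\|$, with $p(u)=0$ if $y(u)=0$. For $r=0$ we regard $y(u)$ as 0.

**Signatures** Put $Q=D^3$ and $K=D^8$. Draw $\xi$ and $\zeta$ independently and uniformly from $\{1,\dots,K\}^r$. Let
$$X(u)=\langle\xi,y(u)\rangle,\qquad Y(u)=\langle\zeta,y(u)\rangle .$$
The *signature* of $u$ consists of the sign of $X(u)$ and the signs of $QY(u)-qX(u)$ for all integers $|q|\le Q^2$. Each sign in the signature of $w$ can be obtained by one query.

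**Lemma 3** *(a) If $A$ meets $\mathrm{Opt}(w)$ and $u$ satisfies (1), then $u$ and $w$ have different signatures with probability at most $1/D$.*

*(b) If $\|p(u)-p(w)\|>1/D$, then $u$ and $w$ have the same signature with probability at most $4/D$.*

Proof: Let $y\ne0$. Conditioning on all coordinates of $\xi$ except one where $|y_i|$ is largest gives, for all real $\beta$ and $t\ge0$,
$$\Pr\big[\,|\langle\xi,y\rangle-\beta|\le t\,\big]\le\frac{2t/\|y\|+1}{K}. \tag{4}$$
The same holds for $\zeta$.

(a) Let $s=\|y(w)\|$. Since $A$ contains a maximizer, (3) gives $g_w(v)\le Ns$ for all $v\in A$. If $b_i=v-v'$, then $\langle b_i,w\rangle=g_w(v')-g_w(v)$, and likewise for $u$. So (1) gives $\|y(u)-y(w)\|\le D^{-12}s$. If $s=0$, the signatures agree. Otherwise scale both vectors so that $s=1$.

Each of the $2Q^2+2$ quantities $X$ and $Y-(q/Q)X$ differs between $w$ and $u$ by at most $(1+Q)NKD^{-12}\le1$. By (4), its value at $w$ lies in $[-1,1]$ with probability at most $3/K$. The union bound gives $3(2Q^2+2)/K\le1/D$.

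(b) If one profile is zero, equal signatures require $X=0$ for the other vector. This has probability at most $1/K$. Otherwise scale $u$ and $w$ separately so that $\|y(u)\|=\|y(w)\|=1$. By (4), $|X(w)|\ge K/D$ except with probability $3/D$. Fix such a $\xi$. Then $|Y(w)/X(w)|\le ND<Q$.

Equal signatures now require $\lambda=X(w)/X(u)$ to be defined and positive. They also require the two ratios $Y/X$ to differ by at most $1/Q$, which gives
$$|\langle\zeta,\;y(w)-\lambda y(u)\rangle|\le NK/Q .$$
The norm of $y(w)-\lambda y(u)$ is at least $|1-\lambda|$ and at least $1/D-|1-\lambda|$. So it is at least $1/(2D)$. Since $\lambda$ does not depend on $\zeta$, (4) bounds the probability of the last display by $4ND/Q+1/K\le1/D$. □

**Pruning** For a hypothesis $u$ with $y(u)\ne0$, let
$$A[u]=\Big\{v\in A:\ \max_{v'\in A}\langle v'-v,u\rangle\le\frac{2N}{D}\|y(u)\|\Big\}.$$
Replacing $A$ by $A[u]$ is a *pruning*. It is *accurate* if $\|p(u)-p(w)\|\le1/D$.

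**Lemma 4** *A sequence of accurate prunings starting from $V$ has length at most $2N$ and removes no point of $\mathrm{Opt}(w)$. The gaps of any two points removed by the same pruning are within a factor $D$ of each other.*

Proof: Suppose $\mathrm{Opt}(w)\subseteq A$ and the pruning by $u$ is accurate. Then $s=\|y(w)\|>0$. By (3), every $z\in A-A$ satisfies
$$\left|\frac{\langle z,u\rangle}{\|y(u)\|}-\frac{\langle z,w\rangle}{s}\right|\le\frac ND .$$
Consequently
$$Ns/D<g_w(v)\le Ns\ \text{ for }v\in A\setminus A[u],\qquad g_w(v)\le3Ns/D\ \text{ for }v\in A[u]. \tag{5}$$
This proves everything except the bound on the length.

The *index* of a linearly independent family of integer vectors is the number of integer points in the half-open parallelepiped that they span. Adding a vector to the family cannot decrease the index. Among bases of a fixed subspace, the index is proportional to the volume. It is also at most the absolute value of any nonzero maximal minor, as one sees by projecting onto the corresponding coordinates.

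Let $\nu(A)$ be the largest index of a basis of the span of $A-A$ chosen from $A-A$. Then $1\le\nu(A)\le\Delta$, and $\nu$ cannot increase when $A$ shrinks.

Suppose $\dim A[u]=\dim A$, and let $b'_1,\dots,b'_r$ attain $\nu(A[u])$. By (5), $|\langle b'_j,w\rangle|\le3Ns/D$ for all $j$. Some $b_i\in A-A$ has $|\langle b_i,w\rangle|=s$. Its expansion in the basis $b'$ therefore has a coefficient of absolute value at least $D/(3N^2)\ge M$. Exchanging the corresponding $b'_j$ for $b_i$ shows that $\nu(A)\ge M\nu(A[u])$.

Since $\Delta=M^N$, at most $N$ prunings preserve the dimension. At most $N$ prunings reduce it. □

### 2.3 The algorithm

The algorithm keeps a set $U$ of surviving hypotheses and uses two methods.

**The Match Method** This method finds the signature of $w$. It deletes from $U$ every hypothesis that disagrees with an answer, and it stops early if $U$ becomes empty.

First query the sign of $X(w)$. If it is zero, the sign of $Y(w)$ completes the signature. Otherwise the signature is determined by the *position* of $Y(w)/X(w)$. A position is one of the points $q/Q$, or one of the open intervals into which these points cut the line.

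Take a median position of the surviving hypotheses. At most two queries show whether the position of $w$ is below, equal to or above it. Call this a *probe*, and repeat until equality is found. Every unsuccessful probe deletes at least half of $U$.

**The Measure Method** This method receives $k\le2N+1$ vectors $z_i\in V-V$, whose values $t_i=\langle z_i,w\rangle$ are unknown. Put
$$\theta=D^{-3},\qquad\Lambda=D^3\Delta^2 .$$
Let $G$ consist of $\Lambda$ and all numbers $2^e(1+j\theta)<\Lambda$ with integers $e\ge0$ and $0\le j<D^3$.

1. Query the sign of each $t_i$, and give up if one is negative.
2. Sort the values by queries, and renumber them so that $t_1\ge\dots\ge t_k$.
3. For each $i<k$, find by binary search the largest $\rho_i\in G$ with $t_i\ge\rho_it_{i+1}$.
4. Return the *estimates* $\hat t_k=1$ and $\hat t_i=\rho_i\hat t_{i+1}$.

The method makes $O(N\log D)$ queries. For $i\le j$ we have
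$$t_i\ge(\hat t_i/\hat t_j)\,t_j . \tag{6}$$
If none of $\rho_i,\dots,\rho_{j-1}$ equals $\Lambda$, we also have
$$t_i\le(1+\theta)^{j-i}(\hat t_i/\hat t_j)\,t_j . \tag{7}$$

One *attempt* to find $\mathrm{Opt}(w)$ proceeds as follows. Steps 1 to 3 search for the answer, and steps 4 to 6 certify it.

1. Set $A=V$ and $U=U_0$.

2. Begin a *round*. Draw $u$ uniformly from $U$, and independently draw $\xi$ and $\zeta$. Apply Match. Give up if $U$ is empty.

3. If $u$ was deleted, return to step 2. If $u$ survived and $y(u)=0$, go to step 4. Otherwise, give up if $2N$ prunings have already been made; if not, replace $A$ by $A[u]$ and return to step 2.

4. The final $A$ and the nonempty sets removed by the prunings partition $V$ into *layers*. Choose a representative $x$ of each layer, and let $o$ be the representative of $A$. Apply Measure to the vectors $o-x$. For $v\in V$, let $\hat g(v)>0$ be the estimate returned for its layer.

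5. Among bases of the span of $V-V$ of the form $z_i=o-v_i$ with $v_i\in V$, choose one that maximizes its volume divided by $\prod_i\hat g(v_i)$. Apply Measure to the vectors $z_i$.

6. If every $w'\in\mathbb R^N$ consistent with the answers received has $\mathrm{Opt}(w')=A$, return $A$. Otherwise give up.

The algorithm repeats independent attempts until one returns an answer. The test in step 6 is symbolic, since it concerns finitely many systems of linear inequalities with known integer coefficients. This test makes the algorithm zero-error.

### 2.4 Analysis of the algorithm

We first show that steps 4 and 5 collect enough information for the test to succeed.

**Lemma 5** *Suppose that an attempt reaches step 4 with $A=\mathrm{Opt}(w)$ and that all its prunings were accurate. Then it returns $A$.*

Proof: Write $g=g_w$. Since $o$ is a maximizer, all measured values are gaps, and Measure does not give up. We claim that for $v,v'\in V$,
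$$\hat g(v')\le\Delta\,\hat g(v)\quad\text{implies}\quad g(v')\,\hat g(v)\le2D^2\,g(v)\,\hat g(v'). \tag{8}$$
Let $t$ and $t'$ be the values measured in step 4 for the layers of $v$ and $v'$. If $t'$ does not precede $t$ in the sorted order, (6) gives $t'\hat g(v)\le t\,\hat g(v')$. If it does precede $t$, no $\rho_i$ between them equals $\Lambda$, because $\Delta<\Lambda$. Then (7) gives $t'\hat g(v)\le2t\,\hat g(v')$. Finally, $g(v')\le Dt'$ and $t\le Dg(v)$, by Lemma 4 and because all gaps in $A$ are zero. This proves (8).

Fix $v\in V$, and write $o-v=\sum_i\alpha_iz_i$ in the basis of step 5. By Cramer's rule, every nonzero $\alpha_i$ satisfies $1/\Delta\le|\alpha_i|\le\Delta$. By the choice of the basis, $|\alpha_i|\hat g(v_i)\le\hat g(v)$. So (8) applies with $v'=v_i$ whenever $\alpha_i\ne0$. Writing $t_i=g(v_i)$, we obtain
$$g(v)=\sum_i\alpha_it_i,\qquad |\alpha_i|\,t_i\le2D^2g(v)\quad\text{for all }i. \tag{9}$$

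Let $w'$ give the same answers as $w$, and put $t'_i=\langle z_i,w'\rangle$. The values $t'_i$ have the same signs, the same sorted order and the same numbers $\rho_i$ as the values $t_i$.

If $v\in A$, then by (9) every term $\alpha_it_i$ is zero. So every term $\alpha_it'_i$ is zero, and $\langle o-v,w'\rangle=0$.

If $v\notin A$, let $j$ be the first index in the sorted order with $\alpha_j\ne0$. Since $g(v)>0$, we have $t_j>0$. Scale $w$ and $w'$ so that $t_j=t'_j=1$. Then (9) gives $g(v)\ge1/(2D^2\Delta)$.

Consider $i>j$. If one of $\rho_j,\dots,\rho_{i-1}$ equals $\Lambda$, then $t_i$ and $t'_i$ both lie in $[0,1/\Lambda]$. Otherwise (6) and (7) give $|t_i-t'_i|\le2N\theta\,t_i$. Therefore
$$|\langle o-v,w'\rangle-g(v)|\le N\cdot2N\theta\cdot2D^2g(v)+\frac{N\Delta}{\Lambda}\le\frac{4N^2+2N}{D}\,g(v)<g(v).$$
So $\langle o-v,w'\rangle>0$. Hence $\mathrm{Opt}(w')=A$. □

Proof of Theorem 3: The queries made by Match have norm at most $2MQ^2K$. Those made by Measure have norm at most $2BD^3\Lambda$. Both bounds are at most $H$. An attempt depends on $w$ only through the answers, so by Lemma 1 we may assume that $w$ is an integer vector with $\|w\|\le\Gamma$. Fix $u^*\in U_0$ satisfying (1).

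First, we bound the cost of an attempt. In round $t$, let $f_t$ be the fraction of the current $U$ that has the signature of $w$. Given the past and $\xi,\zeta$, the drawn hypothesis is deleted with probability $1-f_t$. The size of $U$ is multiplied by $f_t$, and only the last round can have $f_t=0$. Since $1-f\le\ln(1/f)$, every run satisfies
$$\sum_t(1-f_t)\le\ln|U_0|+1 .$$
The drawn hypothesis survives in at most $2N+1$ rounds. So the number $R$ of rounds satisfies
$$\mathbb E R\le 2N+2+\ln|U_0|=O(N\log D).$$

Apart from unsuccessful probes, a round makes at most three queries. The whole attempt has at most $\log_2|U_0|+1$ unsuccessful probes. Including the two calls of Measure, its expected cost is $O(N\log D)$.

Second, we bound the probability of giving up. Call a round *bad* if either of the following happens:

- $u^*$ and $w$ receive different signatures;
- the drawn $u$ receives the signature of $w$ although $\|p(u)-p(w)\|>1/D$.

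As long as no round has been bad, all prunings are accurate, and $\mathrm{Opt}(w)\subseteq A$ by Lemma 4. By Lemma 3 the next round is then bad with probability at most $5/D$. So the probability that some round is bad is at most
$$\frac5D\,\mathbb E R=O\!\left(\frac{N\log D}{D}\right).$$
The implied constant does not depend on $c$. We fix $c$ so that this probability is at most $1/2$ for all $M\ge2$.

Suppose no round is bad. Then $u^*$ is never deleted, and by Lemma 4 no more than $2N$ prunings are called for. Since $R$ is finite with probability 1, the attempt reaches step 4. In its last round $p(u)=0$. A nonzero profile has norm 1, so $p(w)=0$ as well. Thus $w$ is constant on $A$, and $A=\mathrm{Opt}(w)$. By Lemma 5 the attempt succeeds.

Attempt $k$ is therefore made with probability at most $2^{1-k}$, and its cost is independent of the earlier attempts. The expected total is $O(N\log D)=O(N\log(NB))$. □

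## 3 Finding the $l$ MPEs in belief networks

An ordered list of $l$ explanations can be treated as a single point with larger coordinates. Theorem 3 depends only logarithmically on the size of the coordinates.

Proof of Theorem 1: Compare every entry with 0. Let $V_1\subseteq\{0,1\}^N$ represent the explanations that use no zero entry. Different explanations have different vectors, because every node has its own table. Explanations outside $V_1$ can be listed last in any order, so assume $l\le|V_1|$. Replace the zero entries by 1, and let $w$ be the vector of logarithms. Put
$$V=\Big\{\sum_{k=1}^{l}(l+1-k)\,v_k:\ v_1,\dots,v_l\in V_1\text{ distinct}\Big\},\qquad B=\frac{l(l+1)}2 .$$

The value of such a point is $\sum_{k=1}^l\langle v_1+\dots+v_k,w\rangle$. Its $k$th term is largest exactly when $v_1,\dots,v_k$ are $k$ best explanations. A sorted list maximizes all the terms at once. So every sequence that represents a point of $\mathrm{Opt}(w)$ lists the $l$ MPEs in order. Theorem 3 finds one with an expected $O(N\log(Nl))$ queries.

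It remains to count multiplications. Let $e_1,\dots,e_N$ be the entries. A query $a$ compares $\prod_{a_i>0}e_i^{a_i}$ with $\prod_{a_i<0}e_i^{-a_i}$.

A query made by Match has coefficients of size $M^{O(1)}$. Repeated squaring evaluates both products with $O(N\log M)$ multiplications. A query made by Measure has the form $\alpha z-\beta z'$, where $z,z'\in V-V$ and $\alpha,\beta$ are nonnegative integers with $O(N\log M)$ bits. We evaluate the four products for the positive and negative parts of $z$ and $z'$, raise them to the powers $\alpha$ and $\beta$, and multiply them in pairs. This also takes $O(N\log M)$ multiplications. Finally, $\log M=O(\log(Nl))$. □

The number $l$ need not be known in advance. Run the algorithm with list lengths $N,N^2,N^4,\dots$ as more explanations are requested, and skip explanations that were already returned. The costs grow geometrically, so the bounds of Theorem 1 hold for the first $l$ explanations, for every $l$.

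The proof does not use the normalization of the tables. It therefore applies to the MPEs for a subset of the variables once the other variables have been summed out. In that case $N$ is the size of the resulting tables, which can be exponentially larger than the original input.

## 4 Lower bounds on the number of comparisons

A network with $n$ binary nodes has only $2^n$ explanations, so counting answers cannot give an $n\log n$ bound. We use the face counting idea of Yao and Rivest [19].

**Lemma 6** *Suppose that the input ranges over an open set, that finitely many alternatives have values affine in the input, and that queries are signs of affine functions. If $k$ inputs have pairwise different sets of maximizers, then every zero-error algorithm that returns one maximizer makes an expected $\log_3k$ or more queries on one of these inputs.*

Proof: Fix the random choices. Suppose the algorithm halts on two of the inputs, $w$ and $w'$, with the same sequence of answers, and returns $v$. After exchanging $w$ and $w'$ if necessary, some $v'$ is a maximizer for $w$ but not for $w'$.

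For small $t>0$, the input $w''=w+t(w-w')$ gives the same answers. Nonzero signs persist by continuity, and an affine function that vanishes at $w$ and $w'$ vanishes at $w''$. The value of $v$ minus the value of $v'$ is zero at $w$ and positive at $w'$, so it is negative at $w''$. The algorithm thus errs on $w''$, a contradiction.

So either some run is infinite, or the $k$ answer sequences form a ternary prefix code. In both cases their average length is at least $\log_3k$. Now average over the random choices. □

Proof of Theorem 2: We use two networks. In both, the roots $x_1,\dots,x_n$ are binary with uniform priors.

To give a node a *score* $a$, attach an observed child whose likelihood is $\kappa e^a$ when the node is 1 and $\kappa$ when it is 0. Scores range over a bounded open box containing all the values used below. The constant $\kappa$ is small enough that all likelihoods are below 1. All other entries are fixed. Every comparison is then the sign of an affine function of the scores.

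*The bound $\Omega(N\log N)$.* Add deterministic nodes that compute $s_0,\dots,s_n$, where $s_k=1$ exactly when $k$ roots equal 1. A balanced tree of binary adders computes the number of such roots with $\sum_hO(h)\lceil n/2^h\rceil=O(n)$ gates of fan-in two, where $h$ runs over the levels of the tree. A decoder produces the nodes $s_k$ with $O(n)$ further gates. So we may take $n=\Theta(N)$.

Give $x_i$ the score $a_i$, and give $s_k$ the score $-\beta_k$. The explanations of positive probability correspond to sets $S$ of roots. Up to a common constant, the logarithm of the probability is
$$\sum_{i\in S}a_i-\beta_{|S|}.$$

For a permutation $\pi$ of $\{1,\dots,n\}$, put $a_i=\pi(i)$, and let $\beta_k$ be the sum of the $k$ largest numbers in $\{1,\dots,n\}$. The MPEs are exactly the sets of the $k$ highest scoring roots, for $k=0,\dots,n$. These sets determine $\pi$. Lemma 6 gives the bound $\log_3n!=\Omega(N\log N)$. Any list of the $l$ MPEs starts with an MPE, so this proves the theorem for $l\le N^2$.

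*The bound $\Omega(N\log l)$ for $N^2<l\le2^N$.* Use only $n=\lfloor N/4\rfloor$ roots and their observed children. Put
$$k=\min\{\lfloor\log_2(l/n)\rfloor,\ \lfloor n/2\rfloor\}=\Omega(\log l).$$
Give $x_i$ the score $-\gamma_i$, where
$$\gamma_i=2^{i-1}\ \ (i\le k),\qquad \gamma_i=2^{k+1}+m_i+\frac i{n+1}\ \ (i>k).$$
Here $m_{k+1}=0$, and the other $m_i$ are arbitrary in $\{0,\dots,2^k-1\}$. Call the roots with $i>k$ *large*.

Sets with at most one large root have distinct total costs, all below $2^{k+2}$. Every other set costs more. There are $(n-k+1)2^k\le l$ sets of the first kind, so every correct answer begins by listing them in their unique order.

For $i>k+1$, exactly $m_i+1$ sets whose large root is $x_{k+1}$ precede the set $\{x_i\}$. So the answer determines all the $m_i$. For fixed random choices, the $2^{k(n-k-1)}$ inputs must therefore produce different sequences of comparison outcomes. As in Lemma 6, some input needs an expected $k(n-k-1)\log_32=\Omega(N\log l)$ comparisons. □

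## 5 Other optimization problems

Theorem 3 assumes nothing about $V$ except the size of its coordinates. Thus every problem that asks for a feasible subset of maximum or minimum total weight has a zero-error linear decision tree of expected depth $O(N\log N)$, where $N$ is the number of real weights. Examples are the traveling salesman problem, maximum cut and weighted satisfiability. The method is also within a logarithmic factor of optimal for each individual feasible family.

**Corollary 1** *Let $V\subseteq\{0,1\}^N$ have dimension $r\ge2$. With free symbolic work, the optimal zero-error expected number of queries for finding a maximizer, in the worst case over $w\in\mathbb R^N$, lies between $r\log_32$ and $O(r\log r)$.*

Proof: A polytope of dimension $r$ has at least $2^r$ nonempty faces, so Lemma 6 gives the lower bound. For the upper bound, project onto $r$ coordinates injectively on the span of $V-V$. On this span, $w$ is a linear function of the $r$ coordinates. Each query in $\mathbb R^r$ lifts, after clearing denominators, to a query in $\mathbb R^N$. Apply Theorem 3 to the projected set. □

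**Corollary 2** *Let $N\ge2$, and let $a_1,\dots,a_h\in\mathbb Z^N$ be known vectors of norm at most an integer $W\ge1$. With free symbolic work, a zero-error algorithm finds the signs of all $\langle a_j,w\rangle$ with an expected $O(N\log(NhW))$ queries.*

Proof: Let $V$ be the set of subset sums of the $a_j$, translated into $\{0,\dots,2hW\}^N$. Its convex hull is a translate of the Minkowski sum of the segments $[0,a_j]$. The optimal face of a Minkowski sum determines the optimal face of each summand, and hence each sign. Apply Theorem 3. □

For $n$ real numbers, this gives an expected $O(n\log n)$ queries for 3SUM and for sorting $X+Y$, and $O(n^2)$ for subset sum. The last bound has the order of the lower bound that Dobkin and Lipton [4] proved for deterministic trees.

## 6 Related work

The closest results are the point location bounds [11, 8] and the work of Cohen-Addad et al. [3], who optimize over any subset of $\{0,1\}^N$ with $\tilde O(N^2)$ comparisons between feasible solutions. Our bound is smaller by a factor of about $N$, but our queries are more general than those of [3] and [11]. Corollary 2 saves a logarithmic factor over [11] on the three problems just named. The trees of [11] are deterministic, however, and [8] allows arbitrary real hyperplanes.

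Several of our tools come from elsewhere.

- Searching at the median of the surviving possibilities is Fredman's technique [7]. Charging errors to eliminated hypotheses is the halving argument of learning theory [14].
- Bases of maximum volume are the barycentric spanners of Awerbuch and Kleinberg [1].
- Counting the faces of a 0/1 polytope by volume follows an argument of Bárány, described in [20].
- Jiang [10] combines volume with lattice structure to bound the number of separation oracle calls in convex minimization. The potential in Lemma 4 is in the same spirit.
- The convex hull of the set $V$ in section 3 is a lineup polytope [2].

The new steps are the relative approximation of all gaps by one small hypothesis set (Lemma 2), the use of that set across all scales of the search, and the short certificate of Lemma 5.

Jerrum and Snir [9] proved exponential lower bounds for fixed semiring programs, for the traveling salesman problem among others. Those bounds do not apply here, because our operations depend on the outcomes of earlier comparisons.

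## 7 Conclusion

We have determined one end of the trade-off between symbolic reasoning and probability computation. When symbolic reasoning is free, the worst-case expected number of comparisons for finding the $l$ MPEs without error is $\Theta(N\log(Nl))$ for $l\le2^N$. The upper bound does not depend on the topology of the network, on the dimensionality of its best factoring, or on the precision of its entries.

Three questions remain. First, we do not know whether a deterministic algorithm can achieve the same bound. Second, we do not know whether the number of multiplications can also be made nearly linear. Third, we do not know whether nearly linearly many comparisons suffice when each must compare the probabilities of two explanations.
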